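# LORTA: A Local-Rank Training Algorithm for Unfolded Graph Neural Networks in Input-Sparsity Time

Claude

*Autonomous unpublished manuscript*

## Abstract

A linear Unfolded Graph Neural Network predicts from the propagated features $F=(I+\lambda\hat L)^{-1}X$. On a graph with $n$ nodes, $m$ edges and $d$ features, forming $F$ takes $\tilde O(md)$ time. The HERTA algorithm avoids this cost, but its running time grows like $\lambda^2nd$. We show that the model can be trained in time $\tilde O(m+\mathrm{nnz}(X)+\mathrm{poly}(d))$ on every unweighted graph, with only polylogarithmic dependence on $\lambda$. A variant for dense features takes $\tilde O(m+nd+d^4)$ time. We also prove an input-sparsity guarantee for the cross entropy loss. These results rest on a structural theorem: on any graph, any number of nearly harmonic functions have, on average, approximate local rank $O(\log n)$. As a byproduct, we compute all effective resistances among $K$ nodes to additive error $\epsilon$ in time $\tilde O(m+\mathrm{poly}(K)/\epsilon)$.

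## 1. Introduction

Unfolded Graph Neural Networks (GNNs), such as TWIRLS (Yang et al., 2021), define their output as the minimizer of an energy. The energy balances node features against smoothness over the graph, and a parameter $\lambda$ controls how far information travels. A basic question is whether such a model can be trained in about the time needed to read the data. There are two obstacles:

1) *Expensive propagation.* Propagating $d$ feature columns takes $d$ Laplacian solves. The result is dense even if the features are sparse.

2) *Ill-conditioning.* Iterative methods avoid forming the propagated features, but they need a preconditioner. The Hessian contains the squared inverse of a regularized Laplacian, and squaring does not preserve spectral approximation.

Yang, Yang, Hu and Dereziński (2024) studied this question. For the squared loss with one output, their algorithm HERTA takes time
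$$\tilde O\big((m+nd)\log^2(1/\epsilon)+n_\lambda\lambda^2d+d^3\big),\qquad n_\lambda=\mathrm{Tr}\,[\hat L(\hat L+\lambda^{-1}I)^{-1}].$$
If $\lambda\ge1$ and no node is isolated, then $n_\lambda\ge \mathrm{Tr}(\hat L)/3\ge n/6$. Their condition $n_\lambda=O(n/\lambda^2)$ for nearly linear time therefore forces $\lambda=O(1)$. They argue that the factor $\lambda^2$ is unavoidable when a sparsifier is squared, and they leave a guarantee for cross entropy open.

We give a local-rank training algorithm, LORTA, which needs no condition on $\lambda$ or on the spectrum. It also replaces $nd$ by the number of nonzero feature entries.

**Theorem 1.1 (Informal version of Theorems 5.1 and 5.2).** *Fix the number of classes. On every unweighted graph and for every $\lambda>0$, a linear Unfolded GNN can be trained to accuracy $\epsilon$ in time*
$$\tilde O\big((m+\mathrm{nnz}(X)+\mathrm{poly}(d))\log^2(1/\epsilon)\big).$$
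*This holds for the squared loss and for cross entropy with a fixed quadratic penalty on the logits.*

The leading term $m+\mathrm{nnz}(X)$ is the size of the input. The bound has the same form as that of Clarkson and Woodruff (2013) for least squares with no graph.

The algorithm computes a few sampled rows of $F$ without propagating every column. Each row is determined by a Green's function of the graph. We prove that any $K$ Green's functions are close to having polylogarithmic rank on most of each cluster of an expander decomposition. Polylogarithmically many Laplacian solves therefore reveal a local basis for all $K$ of them. No geometric assumption on the graph is needed.

**Outline.** Section 2 reviews related work, and Sections 3 and 4 fix the notation and the problem. Section 5 presents the results and the algorithm, and Section 6 concludes. Appendix A states the tools we cite, and Appendix B contains all proofs.

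## 2. Related Work

**Efficient Training of Unfolded GNNs.** Besides HERTA, there are two natural baselines for the squared loss. One forms $F$ in time $\tilde O(md)$ and then sketches it. The other preconditions with $X^\top X$ and makes $\tilde O(1+\lambda)$ passes over the data, which is efficient only for small $\lambda$. Local methods estimate entries of propagated features by push operations or random walks (Lofgren et al., 2016; Andoni et al., 2019; Chen et al., 2020). Their cost is polynomial in the propagation length or the condition number. We borrow from them the idea of correcting an approximate solution by random walks.

**Low Rank of Harmonic Functions.** For elliptic equations on Euclidean domains, harmonic functions admit low-dimensional local approximations (Bebendorf and Hackbusch, 2003; Babuška and Lipton, 2011; Ma, 2023). Those proofs use the geometry of the domain. Learning local structure from random test vectors is established practice in multigrid and model reduction (Livne and Brandt, 2012; Buhr and Smetana, 2018).

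Our structural theorem was inspired by compensated integrability (Serre, 2018). In particular, Serre (2021) bounds a sum of determinantal masses at the nodes of a network under tension in a fixed dimension. We also use a convex transport potential, but obtain an inequality free of the ambient dimension. Our passage from nodes to clusters uses the entropy method of Benjamini et al. (2015).

**Matrix Sketching and Graph Sparsification.** We use sparse embeddings, row sampling, Laplacian solvers and approximate Schur complements as black boxes. Refining a preconditioner along a chain of regularization parameters follows Kapralov et al. (2014). Li and Schild (2018) preserve the quadratic form of $L^+$ on a subspace. They also compute all resistances among $K$ nodes of a weighted graph to relative error $\epsilon$ in time $m^{1+o(1)}+\tilde O(K^2/\epsilon^2)$. Preserving this quadratic form to constant accuracy does not preserve the squared inverse that training requires.

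## 3. Preliminaries

For a matrix $\Omega$, let $\Omega_v$ be row $v$, viewed as a column vector. We write $\|\Omega\|_{\mathcal F}$ for the Frobenius norm, $\|\Omega\|_1=\sum_v\|\Omega_v\|$, and $\|\Omega\|_M^2=\mathrm{Tr}(\Omega^\top M\Omega)$ for positive semidefinite $M$. For a set $T$ of nodes, $I_T$ consists of the columns of the identity indexed by $T$.

The notation $\tilde O$ hides polylogarithmic factors in $m$ and $1+\lambda$. It also hides polylogarithmic factors in $1/\delta$, $1/\eta$, $1/\sigma$ and $\log(1/\epsilon)$ when these parameters occur. We work in the real RAM model. All algorithms are randomized and succeed with high probability, meaning $1-m^{-C}$ for any chosen constant $C$.

## 4. Problem Setting

We use the setting of Yang et al. (2024). The graph $(V,\mathcal E)$ is undirected and unweighted, has no parallel edges, and has one self-loop at each node. It has $n\ge2$ nodes and $m\ge n$ edges. Let $A$ be its adjacency matrix, $D=\mathrm{diag}(D_v)$ its degree matrix, and $B$ its incidence matrix, in which loops give zero rows. Put $L=D-A=B^\top B$ and $\hat L=D^{-1/2}LD^{-1/2}$.

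The features $X\in\mathbb R^{n\times d}$ have full column rank, and there are $c\le n$ outputs. For weights $W\in\mathbb R^{d\times c}$, the model outputs the minimizer of $\frac\lambda2\mathrm{Tr}(Z^\top\hat LZ)+\frac12\|Z-XW\|_{\mathcal F}^2$. This minimizer is $FW$, where $F=(I+\lambda\hat L)^{-1}X$. Training minimizes
$$\mathcal L(W)=\sum_{u\in V}\ell_u(W^\top F_u),$$
and $\mathcal L^*$ denotes the minimum. The squared loss is $\mathcal L(W)=\frac12\|FW-Y\|_{\mathcal F}^2$.

It is convenient to set $\beta=\lambda/(1+\lambda)$ and $H=\beta L+(1-\beta)D=D-\beta A$. Then
$$F=(1-\beta)D^{1/2}H^{-1}D^{1/2}X,\qquad (1-\beta)D\preceq H\preceq2D,\qquad L\preceq 2H. \tag{4.1}$$
For a set $T$ of $K$ nodes, the columns of $\Phi^*=H^{-1}I_T$ are its *Green's functions*. They satisfy $\|\Phi^*\|_H^2\le K(1+\lambda)$.

## 5. Algorithm and Analysis

We first state the training guarantees. Throughout, $\epsilon\in(0,1/2]$.

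**Theorem 5.1 (Main result).** *For the squared loss and every $\lambda>0$, LORTA finds $\hat W$ with $\mathcal L(\hat W)\le(1+\epsilon)\mathcal L^*$ in time*
$$\tilde O\Big((m+\mathrm{nnz}(X)+d^2)\,c\log^2\tfrac1\epsilon+\min\{d^{O(1)},\ nd+d^4\}\Big).$$

**Theorem 5.2 (General losses).** *Let each $\ell_u:\mathbb R^c\to[0,\infty)$ be convex, with a $1$-Lipschitz gradient computable in $O(c)$ time. Suppose that $\mathcal L(W)-\frac\sigma2\|FW\|_{\mathcal F}^2$ is convex for a given $\sigma\in(0,1]$. Then LORTA finds $\hat W$ with $\mathcal L(\hat W)\le\mathcal L^*+\epsilon\mathcal L(0)$ in time*
$$\tilde O\Big(\big(m+\mathrm{nnz}(X)+(d/\sigma)^{O(1)}\big)\,c\log^2\tfrac1\epsilon\Big).$$

The curvature $\sigma$ enters the leading term only through logarithms. This lets us treat the unpenalized cross entropy as well.

**Corollary 5.1 (Cross entropy).** *Let $\mathrm{CE}(W)$ be $1/n$ times the total softmax cross entropy over any set of labelled nodes, and let $a\ge1$. In time $\tilde O\big((m+\mathrm{nnz}(X)+(da/\epsilon)^{O(1)})\,c\log^2\frac1\epsilon\big)$ one can find $\hat W$ such that $\mathrm{CE}(\hat W)\le\mathrm{CE}(W)+\epsilon$ for every $W$ with $\frac1n\|FW\|_{\mathcal F}^2\le a^2$.*

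### 5.1 Key Technique: Local Rank

The following inequality holds for arbitrary weights, and its constants do not depend on $K$.

**Theorem 5.3 (Local rank inequality).** *For every $\Phi\in\mathbb R^{n\times K}$ there are subspaces $\mathcal S_v\subseteq\mathbb R^K$, each of dimension at most $4\ln n$, such that for all symmetric weights $\omega_{vu}\ge0$,*
$$\sum_{v,u}\omega_{vu}\,\mathrm{dist}(\Phi_u-\Phi_v,\mathcal S_v)\ \le\ 3\sqrt{\ln n}\,\sum_v\Big\|\sum_u\omega_{vu}(\Phi_v-\Phi_u)\Big\|.$$

Suppose that the columns of $\Phi$ are the potentials of $K$ unit electrical flows. The right side is then $O(K\sqrt{\log n})$, however far the flows travel. So once $O(\log n)$ directions are removed at each node, the average edge carries current only $O(K\sqrt{\log n}/m)$.

The next lemma makes this algorithmic and replaces single nodes by clusters.

**Lemma 5.1 (Local bases).** *Let $T$ be a set of $K$ nodes, let $\emptyset\ne\mathcal E'\subseteq\mathcal E$ have degrees $D'_v$, and let $\eta\in(0,1/2]$. In time $\tilde O(m)$ one can find disjoint node sets $C_i$ and bases of subspaces $\mathcal U_i\subseteq\mathbb R^{C_i}$ of dimension $\tilde O(1)$ with these properties.*

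*(a) All but $\eta|\mathcal E'|$ edges of $\mathcal E'$ lie inside some $C_i$.*

*(b) For every $\Omega\in\mathbb R^{n\times K}$ there is an $\Omega'$, whose columns restricted to each $C_i$ lie in $\mathcal U_i$, such that*
$$\Big(\sum_i\sum_{v\in C_i}D'_v\|\Omega_v-\Omega'_v\|^2\Big)^{1/2}\le\tilde O\Big(\frac{K}{\eta^4\sqrt{|\mathcal E'|}}+\frac{\|\Omega-\Phi^*\|_H}{\eta}\Big).$$

### 5.2 Compressed Green's Functions

The matrix $\Phi^*$ has $nK$ entries, so we cannot afford to write it down. We compute a compressed version by solving a small system on the cluster boundaries.

**Theorem 5.4 (Compression).** *For $\eta\in(0,1/2]$, in time $\tilde O(m+K(\eta m+K))$ one can compute $U\in\mathbb R^{n\times n'}$ and $\Theta\in\mathbb R^{n'\times K}$, with $n'=\tilde O(\eta m+K)$, such that*
$$\|U\Theta-\Phi^*\|_H\le\tilde O\big(K\eta^{-5}/\sqrt m\big).$$
*Each row of $U$ has $\tilde O(1)$ nonzeros, and any row of $HU\Theta$ can then be evaluated in time $\tilde O(K)$. The matrix $U^\top HU$ is also computed and has $\tilde O(\eta m+K)$ nonzeros.*

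**Corollary 5.2 (Effective resistances).** *In a connected unweighted graph, all effective resistances among $K$ given nodes can be computed to additive error $\epsilon$ in time $(m+K^{O(1)}/\epsilon)\,\mathrm{polylog}(m/\epsilon)$.*

On bounded-degree graphs, resistances are bounded below, so this is also a relative guarantee. There it improves the $\epsilon^{-2}$ dependence of Li and Schild (2018), at the price of a larger polynomial in $K$.

### 5.3 A Row Oracle for Propagated Features

A typical entry of a unit-norm column of $D^{-1/2}F$, with the norm weighted by degrees, has size about $1/\sqrt m$. Theorem 5.4 misses this accuracy by a factor polynomial in $K/\eta$. Random walks whose length does not depend on $\lambda$ remove that factor.

**Theorem 5.5 (Row oracle).** *Given $M\in\mathbb R^{d\times d}$, a set $T$ of $K$ nodes and $\delta\in(0,1]$, one can compute vectors $\hat F_u$ with*
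$$\sum_{u\in T}\frac{\|\hat F_u-(FM)_u\|^2}{D_u}\le\frac{\delta^2\|FM\|_{\mathcal F}^2}{m}$$
*in either of the following running times:*

*(a) $\tilde O\big(m+\mathrm{nnz}(X)+(K^6d^5/\delta)^8\big)$;*

*(b) $\tilde O\big(m+nd+Kd\sqrt m/\delta+Kd^2\big)$.*

### 5.4 Main Algorithm

**Algorithm 1 (LORTA).**

1. Sketch $X$ to find $M$ such that the singular values of $XM$ lie in $[1/2,2]$.
2. Let $j\ge0$ be the least integer with $\lambda/2^j\le1$. For each of the parameter values $\lambda/2^j,\dots,\lambda/2,\lambda$ in turn:
   - estimate the row norms of $FM$ and sample $O(d\log m)$ nodes;
   - obtain their rows from the row oracle and rescale them to form $\hat A$;
   - replace $M$ by $M(\hat A^\top\hat A)^{-1/2}$.
3. Minimize $\mathcal L(MW')$ over $W'$ and return $MW'$.

**Constructing the Preconditioner.** Doubling $\lambda$ changes $F^\top F$ by a factor of at most four. Each preconditioner is therefore accurate enough to guide the sampling for the next.

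**Lemma 5.2 (Preconditioner).** *In time $\tilde O(m+\mathrm{nnz}(X)+\min\{d^{92},nd+d^4\})$, Steps 1 and 2 produce $M$ such that the singular values of $FM$ lie in $[1/2,2]$. In the same time one obtains a distribution $p$ on $V$ with*
$$p_u\ge D_u/(4m),\qquad \|(FM)_u\|^2\le O(d)\,p_u. \tag{5.1}$$

**Solving the Outer Problem.** For the squared loss, Step 3 is gradient descent. For general losses it is the variance-reduced method of Johnson and Zhang (2013). Each epoch uses one full gradient and one call to the row oracle.

**Remark on the Factor $\lambda^2$.** The example of Yang et al. (2024) shows that squaring an arbitrary spectral approximation can lose a condition number. It does not apply here, because we never square a sparsifier.

**Remark on the Polynomial.** The exponent $92$ is not optimized, and that branch is of theoretical interest only. The dense branch is nearly linear in $m+nd$ whenever $d^4\le m+nd$.

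## 6. Conclusions

Linear Unfolded GNNs on unweighted graphs can be trained in input-sparsity time, up to logarithmic factors and an additive polynomial in $d$. The reason is that Green's functions have low local rank on every graph.

### 6.1 Future Directions

**Weighted Graphs and Smaller Exponents.** Theorem 5.3 allows arbitrary weights, but our running times use unit weights. We have not implemented the algorithm, and a practical input-sparsity version would need a much smaller polynomial.

**More Complex Models.** Our guarantees do not cover nonlinear feature maps or attention.

## A. Introduction to the Mathematical Tools

A matrix is *SDDM* if it is symmetric, positive definite and diagonally dominant, with nonpositive off-diagonal entries. Adding a ground node turns it into the Laplacian of a connected graph, so results for Laplacians apply.

**A.1 Solvers** (Kyng and Sachdeva, 2016). For an SDDM matrix $M$ and $\theta\in(0,1/2]$, there is a symmetric linear operator $M^\sharp$ with $\|M^\sharp x-M^{-1}x\|_M\le\theta\|M^{-1}x\|_M$ for all $x$. It can be built and applied in time $\tilde O(\mathrm{nnz}(M)\log\frac1\theta)$.

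By (4.1), using accuracy $\theta/\sqrt{2(1+\lambda)}$ for $H$ gives a symmetric operator $\mathcal P$ with
$$\|\mathcal Px-(I+\lambda\hat L)^{-1}x\|\le\theta\|(I+\lambda\hat L)^{-1}x\|\quad\text{for all }x. \tag{A.1}$$

If $L$ is first sparsified (Spielman and Srivastava, 2011), then after $\tilde O(m)$ preprocessing we have a solver for $H$ with accuracy $1/2$ that is applied in time $\tilde O(n)$.

**A.2 Schur Complements** (Durfee et al., 2017, Theorem 2.2). Let $S$ be the Schur complement of an SDDM matrix $M$ onto a set $\Gamma$. Thus $\|f\|_S$ is the least $M$-norm of an extension of $f\in\mathbb R^\Gamma$. In time $\tilde O(\mathrm{nnz}(M))$ one can find an SDDM matrix $\tilde S$ with $\tilde O(|\Gamma|)$ nonzeros and $S/2\preceq\tilde S\preceq2S$.

**A.3 Expander Decomposition** (Li et al., 2023). Given a graph with $m'$ edges and any $\phi\in(0,1)$, one can partition its nodes so that each part induces a subgraph of conductance at least $\phi$, and $\tilde O(\phi m')$ edges join different parts. Singletons are allowed. The time is $\tilde O(m'+n)$, with no factor $1/\phi$.

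**A.4 Sketching and Subsampling** (Nelson and Nguyễn, 2013; Woodruff, 2014).

- A scaled Gaussian map to dimension $O(k+\log\frac1\zeta)$ preserves all squared norms on a fixed $k$-dimensional subspace within a factor of two, with probability $1-\zeta$. In particular, $O(\log m)$ matrix-vector products estimate all squared row norms of a matrix within a factor of two.
- There is an oblivious constant-distortion embedding for $k$-dimensional subspaces with $\tilde O(k)$ rows and $\tilde O(1)$ nonzeros per column.
- Let $\Omega\in\mathbb R^{n\times d}$ have singular values $\Theta(1)$, and let a distribution $p$ satisfy $\|\Omega_u\|^2\le O(d)p_u$. Keep each row independently with probability $q_u=\min\{1,K_0p_u\}$ and scale it by $q_u^{-1/2}$. For a suitable $K_0=\Theta(d\log m)$, all norms $\|\Omega w\|$ are preserved within $1\pm0.1$ with high probability.

An estimator whose error is at most $t$ with probability $3/4$ can be amplified to error $3t$ with high probability. Repeat it $O(\log m)$ times and return an estimate within $2t$ of a majority of the estimates.

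**A.5 Log-concavity** (Lovász and Vempala, 2007, Section 5). Affine images of log-concave distributions are log-concave. A nonnegative log-concave variable $\xi$ satisfies $\mathbb E\xi^2\le2(\mathbb E\xi)^2$, so its standard deviation is at most its mean.

## B. Proof of Theoretical Results

### B.1 Proof of Theorem 5.3

Let $y_1,\dots,y_N$ be the distinct rows of $\Phi$, and let $g$ be a standard Gaussian vector in $\mathbb R^K$. Consider
$$a\mapsto\mathbb E\max_i\big(\langle g,y_i\rangle-a_i\big)\qquad\text{on the hyperplane }\sum_ia_i=0.$$
This function is convex and at least $\max_i(-a_i)$, so it has a minimizer. Its $i$-th partial derivative is minus the probability that index $i$ attains the maximum. At the minimizer these probabilities are equal. Hence each convex cell
$$\mathcal C_i=\{g:\ \langle g,y_i\rangle-a_i\ge\langle g,y_j\rangle-a_j\text{ for all }j\}$$
has Gaussian measure $1/N$.

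The law of $g$ conditioned on $\mathcal C_i$ is log-concave. Let $g_i$ be its mean and $\Sigma_i$ its covariance, with eigenvalues $s_1,\dots,s_K$. Its relative entropy with respect to the standard Gaussian is $\ln N$. Gaussians maximize entropy for a given covariance, so
$$\|g_i\|^2+\sum_k(s_k-1-\ln s_k)\le2\ln N\le 2\ln n.$$
Each summand is nonnegative, and it exceeds $1/2$ when $s_k<1/4$. Thus $\|g_i\|\le\sqrt{2\ln n}$, and at most $4\ln n$ eigenvalues are below $1/4$. Let $\mathcal S_i$ be the span of their eigenvectors. Then $\mathrm{dist}(x,\mathcal S_i)\le2\|\Sigma_i^{1/2}x\|$ for every $x$.

Give each node the data $a,\mathcal C,g,\Sigma,\mathcal S$ of its row. On $\mathcal C_v$, the variable $\langle g,\Phi_v-\Phi_u\rangle-a_v+a_u$ is nonnegative. By A.5,
$$\|\Sigma_v^{1/2}(\Phi_v-\Phi_u)\|\le\langle g_v,\Phi_v-\Phi_u\rangle-a_v+a_u.$$
Multiply by $\omega_{vu}$ and sum. The terms $a_u-a_v$ cancel by symmetry, so
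$$\sum_{v,u}\omega_{vu}\,\mathrm{dist}(\Phi_u-\Phi_v,\mathcal S_v)\le2\sum_v\Big\langle g_v,\sum_u\omega_{vu}(\Phi_v-\Phi_u)\Big\rangle.$$
The theorem follows from $2\|g_v\|\le3\sqrt{\ln n}$. ∎

### B.2 From Nodes to Clusters

Put $r=\lfloor4\ln n\rfloor+1$.

**Lemma B.1.** *Let $\pi\ge0$ be node weights with total $|\pi|>0$. Let $V_1,V_2,\dots$ partition $V$, and suppose that for every $i$ and every vector-valued function $h$,*
$$\min_a\sum_{v\in V_i}\pi_v\|h_v-a\|^2\le\Lambda\sum_{uv\in\mathcal E,\ u,v\in V_i}\|h_u-h_v\|^2. \tag{B.1}$$
*Suppose $\|L\Phi\|_1\le b$ with $b>0$. For $\zeta\in(0,1)$ put*
$$\rho=\frac{96\Lambda b\ln^{3/2}n}{\zeta^2|\pi|}.$$
*Then there are subspaces $\mathcal A_i$ of dimension at most $r$ such that the nodes $v\in V_i$ with $\mathrm{dist}(\Phi_v,\mathcal A_i)>\rho$, over all $i$, have total weight at most $\zeta|\pi|$.*

*Proof.* Put $\pi^+_v=\pi_v+|\pi|/n$ and $Q_t=\exp(-t\,\mathrm{diag}(\pi^+)^{-1}L)$. This is a stochastic matrix, reversible with respect to $\pi^+$. Let $\xi_v(t)=(\sqrt{Q_t(v,x)})_{x\in V}$.

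*Choosing a time.* The entropy $\mathcal H(t)=-\sum_{v,x}\pi^+_vQ_t(v,x)\ln Q_t(v,x)$ lies in $[0,2|\pi|\ln n]$. For $t>0$, the function $Q_t(\cdot,x)$ is positive on the component of $x$ and zero elsewhere. Summing within components,
$$\mathcal H'(t)=\sum_x\sum_{uv\in\mathcal E}\big(Q_t(u,x)-Q_t(v,x)\big)\ln\frac{Q_t(u,x)}{Q_t(v,x)}\ge4\sum_{uv\in\mathcal E}\|\xi_u-\xi_v\|^2.$$
Here we used $(y-z)\ln(y/z)\ge4(\sqrt y-\sqrt z)^2$. Let $\tau=8\Lambda\ln n/\zeta$. By averaging, some $t\in(0,\tau]$ satisfies
$$\sum_{uv\in\mathcal E}\|\xi_u-\xi_v\|^2\le|\pi|\ln n/\tau. \tag{B.2}$$
Fix this $t$ and write $Q=Q_t$.

*Applying Theorem 5.3.* Use the symmetric weights $\omega_{xv}=\pi^+_xQ(x,v)$. By reversibility,
$$\mathrm{diag}(\pi^+)(I-Q)\Phi=\int_0^tQ_s^\top L\Phi\,ds.$$
Each $Q_s^\top$ is a contraction for $\|\cdot\|_1$, so this matrix has $\|\cdot\|_1$-norm at most $\tau b$. Put $\mathcal A(x)=\mathcal S_x+\mathrm{span}(\Phi_x)$ and $\mathcal B_v=\{x:\mathrm{dist}(\Phi_v,\mathcal A(x))>\rho\}$. Theorem 5.3, the symmetry of $\omega$ and Markov's inequality give
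$$\sum_v\pi_vQ(v,\mathcal B_v)\le3\sqrt{\ln n}\,\tau b/\rho=\zeta|\pi|/4. \tag{B.3}$$

*Choosing one subspace per part.* In each part of positive weight, draw $w_i$ proportionally to $\pi$, draw $x_i\sim Q(w_i,\cdot)$, and set $\mathcal A_i=\mathcal A(x_i)$. For every set $\mathcal B$,
$$Q(w,\mathcal B)\le2Q(v,\mathcal B)+2\|\xi_v-\xi_w\|^2.$$
Also, $\sum_{v\in V_i}\pi_v\mathbb E\|\xi_v-\xi_{w_i}\|^2$ is twice the left side of (B.1) for $h=\xi$. By (B.1)–(B.3), the expected weight of the exceptional nodes is at most
$$\zeta|\pi|/2+4\Lambda|\pi|\ln n/\tau=\zeta|\pi|.$$
Some choice of the $x_i$ achieves this bound. ∎

### B.3 Proof of Lemma 5.1

**The functions.** The matrix $H^{-1}$ is entrywise nonnegative, and $\mathbf 1^\top H=(1-\beta)\mathbf 1^\top D$. So each column $\varphi$ of $\Phi^*$ has $\|D\varphi\|_1=1/(1-\beta)$. This gives $\|L\varphi\|_1\le2/(1-\beta)$. The identity $\beta L\varphi=H\varphi-(1-\beta)D\varphi$ also gives $\|L\varphi\|_1\le2/\beta$. Hence $\|L\Phi^*\|_1\le4K$.

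Define $\Phi=H^\sharp I_T$, with the solver accurate enough that $\|\Phi-\Phi^*\|_H\le1/m$. Since $\|L\Omega\|_1\le2\sqrt m\,\|\Omega\|_L$ for every $\Omega$, we have $\|L\Phi\|_1\le7K$. We never form $\Phi$.

**The partition.** Apply A.3 to the non-loop edges of $\mathcal E'$ with $1/\phi=\tilde O(1/\eta)$, so that at most $\eta|\mathcal E'|/10$ edges are cut. Call the parts $V_i$; we may take them connected. Let $\pi_v$ count the uncut edges of $\mathcal E'$ at $v$, including its loop if present. Then $0.9|\mathcal E'|\le|\pi|\le2|\mathcal E'|$.

In a part with more than one node, loops at most double the degrees. Cheeger's inequality therefore gives (B.1) with $\Lambda=4/\phi^2$. Apply Lemma B.1 with $b=7K$ and $\zeta=\eta/24$. This gives an explicit radius
$$\rho=\tilde O\big(K/(\eta^4|\mathcal E'|)\big).$$
Call $v\in V_i$ an *inlier* if $\mathrm{dist}(\Phi_v,\mathcal A_i)\le\rho$, and an *outlier* otherwise. The subspaces $\mathcal A_i$ are used only in the analysis.

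**The sketch.** Let $G\in\mathbb R^{K\times q}$ be a scaled Gaussian matrix with $q=O(r\log m)$. Compute $\Psi=\Phi G=H^\sharp(I_TG)$ using $q$ solves. By A.4 and a union bound, with high probability
$$\tfrac12\|y\|\le\|G^\top y\|\le2\|y\| \tag{B.4}$$
for every $y$ in the span of any $2r+1$ rows of $\Phi$. Condition on this event.

**Covering by pivots.** Initially every node of positive weight is uncovered. Run $\lceil\log_2(1/\zeta)\rceil$ rounds. In each round and each part, draw $2r$ independent pivots from the uncovered nodes, proportionally to $\pi$. Then cover each remaining node $v$ of the part for which $\Psi_v$ is within $2(r+1)\rho$ of the span of the pivot rows. Record its least squares coefficients $a_{vp}$. By (B.4), a covered node satisfies
$$\Big\|\Phi_v-\sum_pa_{vp}\Phi_p\Big\|\le4(r+1)\rho. \tag{B.5}$$

To measure progress, consider any list of $2r+1$ nodes of $V_i$. Project the rows of its inliers onto $\mathcal A_i$. Among these projections choose a basis of maximum volume for their span; it has at most $r$ members. By Cramer's rule, every other projection is a combination of this basis with coefficients in $[-1,1]$. Thus all but at most $r$ of the inliers in the list have rows within $(r+1)\rho$ of the span of the other listed rows.

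Apply this to the pivots together with one more independent draw. By exchangeability and (B.4), the extra draw is an inlier that stays uncovered with probability at most $r/(2r+1)<1/2$. So if the total uncovered weight is $x$ before a round, its expectation afterwards is at most $x/2+\zeta|\pi|$.

After all rounds, the expected uncovered weight is at most $3\zeta|\pi|\le\eta|\mathcal E'|/4$. With high probability, one of $O(\log m)$ independent runs leaves weight at most $\eta|\mathcal E'|/2$. Keep that run. Each round costs $\tilde O(1)$ per node.

**The output.** Let $C_i$ consist of the covered nodes of $V_i$ with $\pi_v\ge D'_v/2$. The nodes that fail this degree condition have total $\pi$-weight at most twice the number of cut edges. The fraction of edges lost is therefore at most $\eta(1/10+2/10+1/2)$. This proves (a).

Let $\mathcal U_i$ be spanned by the constant function and the functions $v\mapsto a_{vp}$ on $C_i$. There is one such function for each pivot of each round, and it is zero on nodes covered in other rounds. Hence $\dim\mathcal U_i=\tilde O(1)$.

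Given $\Omega$, let $\Omega'_v$ be $\sum_pa_{vp}\Phi_p$ plus the $\pi$-mean of $\Omega-\Phi$ on $V_i$. By (B.1), (B.5) and $D'_v\le2\pi_v$, the error in (b) is at most
$$\sqrt2\,\Big(4(r+1)\rho\sqrt{|\pi|}+\sqrt\Lambda\,\|\Omega-\Phi\|_L\Big).$$
Finally, $\|\Omega-\Phi\|_L\le\sqrt2(\|\Omega-\Phi^*\|_H+1/m)$. This proves (b). ∎

### B.4 Proof of Theorem 5.4

Apply Lemma 5.1 with $\mathcal E'=\mathcal E$, and let $V_0=V\setminus\bigcup_iC_i$. Let $U$ be a blockwise $D$-orthonormal basis of $\mathbb R^{V_0}\oplus\bigoplus_i\mathcal U_i$, using scaled coordinate vectors on $V_0$. Put $\Pi=UU^\top D$. For every $\Omega$,
$$\|(I-\Pi)\Omega\|_D\le\epsilon_0+\kappa\|\Omega-\Phi^*\|_H, \tag{B.6}$$
where $m^{-1/2}\le\epsilon_0=\tilde O(K\eta^{-4}/\sqrt m)$ and $1\le\kappa=\tilde O(1/\eta)$.

**The interface.** Let $\Gamma$ consist of $T$ and the endpoints of all edges that lie inside no $C_i$. Because of the loops, $V_0\subseteq\Gamma$. We have $|\Gamma|\le2\eta m+K$. Put $\Gamma_i=\Gamma\cap C_i$.

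Write $H=H_0+\sum_{i\ge1}H_i$. Here $H_i$ is $\beta$ times the Laplacian induced on $C_i$, plus $(1-\beta)D$ restricted to $C_i$. Each $H_i$ is SDDM and lies between $(1-\beta)D$ and $2D$ on $C_i$. The remainder $H_0\succeq0$ is diagonally dominant, is supported on $\Gamma$, and has $O(\eta m)$ nonzeros.

Let $S_i$ be the Schur complement of $H_i$ onto $\Gamma_i$, and let $J_i^*$ be the minimum-energy extension from $\Gamma_i$ to $C_i$. With $I_i=C_i\setminus\Gamma_i$, its interior values are $-H_i[I_i,I_i]^{-1}H_i[I_i,\Gamma_i]f$. Their $H_i[I_i,I_i]$-norm is at most $\|f\|_{H_i[\Gamma_i,\Gamma_i]}\le\sqrt{2(1+\lambda)}\,\|f\|_{S_i}$.

Replacing the inverse by a solver therefore gives a linear extension $J_i$ with
$$\|(J_i-J_i^*)f\|_{H_i}\le\theta\|f\|_{S_i}.$$
Take $\theta=\min\{1/2,\ \epsilon_0/(\kappa\sqrt{K(1+\lambda)})\}$. Both $J_i$ and $J_i^\top$ can be applied in time $\tilde O(\mathrm{nnz}(H_i))$. By Pythagoras, $S_i'=J_i^\top H_iJ_i$ satisfies $S_i\preceq S'_i\preceq2S_i$.

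Combine the $J_i$ into one extension $J:\mathbb R^\Gamma\to\mathbb R^V$. Put
$$S'=J^\top HJ=H_0+\sum_iS_i',\qquad f^*=S'^{-1}J^\top I_T.$$
Note that $J^\top I_T$ is just $I_T$ restricted to $\Gamma$. The matrix $Jf^*$ is the $H$-orthogonal projection of $\Phi^*$ onto the range of $J$. Since $H\Phi^*$ vanishes outside $\Gamma$, the matrix $\Phi^*$ is the minimum-energy extension of its values on $\Gamma$. Therefore
$$\|Jf^*-\Phi^*\|_H\le\theta\|\Phi^*\|_H\le\epsilon_0/\kappa.$$
By (B.6), $\|(I-\Pi)Jf^*\|_D\le2\epsilon_0$.

Let $\Pi_i$ be the $S'_i$-orthogonal projector onto the restrictions of $\mathcal U_i$ to $\Gamma_i$. Subscripts on $f^*$ denote restriction to $\Gamma_i$. Comparing $f_i^*$ with the restriction of $\Pi Jf^*$ gives
$$\sum_i\|(I-\Pi_i)f_i^*\|_{S_i'}^2\le2\sum_i\|(I-\Pi)Jf^*\|_{H_i}^2\le16\epsilon_0^2. \tag{B.7}$$

**A cheap interface operator.** Obtain $\tilde S_i$ from A.2, so that $S_i'/4\preceq\tilde S_i\preceq2S_i'$. Define
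$$\hat S=H_0+\sum_i\Big[\Pi_i^\top S'_i\Pi_i+(I-\Pi_i)^\top\tilde S_i(I-\Pi_i)\Big].$$
Each summand agrees with $S'_i$ on the range of $\Pi_i$. We have $S'/4\preceq\hat S\preceq2S'$ and
$$S'-\hat S=\sum_i(I-\Pi_i)^\top(S'_i-\tilde S_i)(I-\Pi_i),\qquad -S_i'\preceq S'_i-\tilde S_i\preceq S_i'.$$
Let $f=\hat S^{-1}J^\top I_T$. Then $\hat S(f-f^*)=(S'-\hat S)f^*$. Taking the inner product with $f-f^*$, and using Cauchy–Schwarz and (B.7), we get
$$\tfrac14\|f-f^*\|_{S'}^2\le4\epsilon_0\|f-f^*\|_{S'}.$$
Hence $\|f-f^*\|_{S'}\le16\epsilon_0$.

To apply $\hat S$, compute an $S'_i$-orthonormal basis $N_i$ of the range of $\Pi_i$, together with $S'_iN_i$. This takes $\tilde O(m)$ time over all $i$. We then have $\Pi_i=N_i(S_i'N_i)^\top$ and $\Pi_i^\top S_i'\Pi_i=(S_i'N_i)(S_i'N_i)^\top$. So one product with $\hat S$ costs $\tilde O(\eta m+K)$.

The SDDM matrix $H_0+\sum_i\tilde S_i$ has $\tilde O(\eta m+K)$ nonzeros and is within a constant factor of $\hat S$. Using its solver as a preconditioner, Richardson iteration finds $\tilde f$ with $\|\tilde f-f\|_{S'}\le\epsilon_0$ in time $\tilde O(K(\eta m+K))$. Thus $\|J\tilde f-\Phi^*\|_H\le18\epsilon_0$.

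**Compression.** Set $\Theta=U^\top DJ\tilde f$, so that $U\Theta=\Pi J\tilde f$. By (B.6),
$$\|U\Theta-\Phi^*\|_H\le18\epsilon_0+\sqrt2(1+18\kappa)\epsilon_0=\tilde O(K\eta^{-5}/\sqrt m).$$
Block $i$ of $U^\top DJ$ has size $\tilde O(1)\times|\Gamma_i|$ and is found by $\tilde O(1)$ applications of $J_i^\top$. So $\Theta$ is computed within the stated time. Blocks with $\Gamma_i=\emptyset$ have zero coefficients and are deleted. This leaves $n'=\tilde O(|\Gamma|)$ columns.

Finally, compute $H_0U$ and $\sum_iH_iU$ in time $\tilde O(m)$. The first has $\tilde O(\eta m)$ nonzeros, so we can store its product with $\Theta$. The second has $\tilde O(1)$ nonzeros per row. This gives the claimed row access. The same splitting writes $U^\top HU$ as $\tilde O(\eta m)$ entries plus diagonal blocks of size $\tilde O(1)$. ∎

**Proof of Corollary 5.2.** Loops do not change resistances. The nonzero eigenvalues of $\hat L$ are at least $1/\mathrm{poly}(m)$. So for a suitable $\lambda=\mathrm{poly}(m/\epsilon)$, each resistance is within $\epsilon/2$ of $x^\top I_T^\top H^{-1}I_Tx$, where $x$ is a difference of two coordinate vectors.

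Take $\eta=1/(2K^2)$ and $\hat\Phi=U\Theta$. Then
$$I_T^\top H^{-1}I_T-\big(I_T^\top\hat\Phi+\hat\Phi^\top I_T-\Theta^\top U^\top HU\Theta\big)=(\Phi^*-\hat\Phi)^\top H(\Phi^*-\hat\Phi).$$
The term in parentheses on the left takes time $\tilde O(m+K^3)$. The right side has norm $\tilde O(K^{22}/m)$. If this bound is at most $\epsilon/4$, we are done. Otherwise $m=\tilde O(K^{22}/\epsilon)$, and $K$ direct solves suffice. ∎

### B.5 Proof of Theorem 5.5

Put $X'=(1-\beta)D^{1/2}XM$ and $Z=H^{-1}X'$. Then $FM=D^{1/2}Z$, so it suffices to estimate $I_T^\top Z$ to Frobenius error $\delta\|Z\|_D/\sqrt m$. By the amplification in A.4, it is enough to achieve a third of this error with probability $3/4$.

**Part (a).** Apply Theorem 5.4 with $\eta=1/(2Kd)$. Let $\hat\Phi=U\Theta$ and $E=\Phi^*-\hat\Phi$. Then $\|E\|_H\le\chi/\sqrt m$ for a known $\chi=\tilde O(K^6d^5)$, which we take to be at least $K^6d^5$. Let $R=HE=I_T-H\hat\Phi$. For any $\mu>0$, the resolvent identity gives
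$$I_T^\top Z=\hat\Phi^\top X'+R^\top(H+\mu D)^{-1}X'+\mu E^\top H(H+\mu D)^{-1}DZ. \tag{B.8}$$

*The first term is computed exactly.* It equals $(1-\beta)\Theta^\top(U^\top D^{1/2}X)M$. This takes time $\tilde O(\mathrm{nnz}(X)+n'Kd+Kd^2)$, and $n'Kd=\tilde O(m+K^2d)$.

*The third term is dropped.* Diagonalize $D^{-1/2}HD^{-1/2}$ and use $\mu\sqrt x/(x+\mu)\le\sqrt\mu/2$ for $x\ge0$. The Frobenius norm of the term is then at most $\frac12\sqrt\mu\,\|E\|_H\|Z\|_D$. With $\mu=(\delta/(3\chi))^2$, this is at most $\delta\|Z\|_D/(6\sqrt m)$.

*The second term is sampled.* Put $\gamma=\beta/(1+\mu)$ and $\nu=1+\mu-\beta\ge\mu$. Then
$$(H+\mu D)^{-1}=\nu^{-1}QD^{-1},\qquad Q=(1-\gamma)\sum_{k\ge0}\gamma^k(D^{-1}A)^k.$$
The matrix $Q$ describes a random walk of geometric length with mean at most $1/\mu$. It preserves the degree measure.

By A.4, in time $\tilde O(n+\mathrm{nnz}(X)+d^2)$ we find a distribution with
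$$p_v\ge\frac{\|X'_v\|^2}{4D_v\|X'\|_{D^{-1}}^2}.$$
Draw $v\sim p$ and $w\sim Q(v,\cdot)$, and output $R_wX_v'^\top/(\nu p_vD_w)$. Its mean is the second term of (B.8). Its expected squared Frobenius norm is at most
$$\frac{4\|X'\|_{D^{-1}}^2}{\nu^2}\sum_{v,w}D_vQ(v,w)\frac{\|R_w\|^2}{D_w^2}=\frac{4}{\nu^2}\|X'\|_{D^{-1}}^2\|R\|_{D^{-1}}^2\le\frac{32\chi^2\|Z\|_D^2}{\mu^2m}.$$
The last step uses $H\preceq2D$, which gives $\|X'\|_{D^{-1}}\le2\|Z\|_D$ and $\|R\|_{D^{-1}}\le\sqrt2\|E\|_H$.

The average of $O((\chi/\delta)^6)$ samples therefore has error at most $\delta\|Z\|_D/(6\sqrt m)$ with probability $3/4$. Each sample costs $\tilde O(1/\mu+Kd+d^2)=\tilde O((\chi/\delta)^2)$. This proves (a).

**Part (b).** Fix an integer $s\ge1$, to be chosen below. Start with $\mathcal E'=\mathcal E$. While $|\mathcal E'|>s$, apply Lemma 5.1 with $\eta=1/2$, call the edges of $\mathcal E'$ inside each $C_i$ a *patch*, and remove the patches from $\mathcal E'$. There are $O(\log m)$ rounds, so the node sets of the patches have total size $\tilde O(n)$.

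For each patch, let $B_i$ be its incidence matrix and $P_i$ the orthogonal projector onto $B_i\mathcal U_i$. Let $P$ be block diagonal with these blocks and with the identity on the remaining edges. Applying Lemma 5.1(b) with $\Omega=\Phi^*$ in every round gives
$$\|(I-P)B\Phi^*\|_{\mathcal F}^2=\tilde O(K^2/s). \tag{B.9}$$

*A randomized product.* Given $\Delta\in\mathbb R^{n\times d}$, use A.4 to find edge probabilities $p_e\ge\|(B\Delta)_e\|^2/(4\|B\Delta\|_{\mathcal F}^2)$. (If $B\Delta=0$, any distribution will do.) Draw $N=s+36n$ independent edges. Let $\Xi$ be diagonal, with $\Xi_{ee}$ equal to the number of draws of $e$ divided by $Np_e$. Define
$$\hat H=(1-\beta)D+\beta B^\top PB+\beta B^\top(I-P)\Xi B.$$
Then $\mathbb E\hat H\Delta=H\Delta$. For any fixed matrix $\Omega$ with $m$ rows,
$$\mathbb E\|\Omega^\top(\Xi-I)B\Delta\|_{\mathcal F}^2\le\frac1N\sum_{e:\,p_e>0}\frac{\|\Omega_e\|^2\|(B\Delta)_e\|^2}{p_e}\le\frac4N\|\Omega\|_{\mathcal F}^2\|B\Delta\|_{\mathcal F}^2.$$
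Take $\Omega=\beta(I-P)BH^{-1/2}$ and then $\Omega=\beta(I-P)B\Phi^*$. Using $\beta L\preceq H$ and (B.9), we obtain
$$\mathbb E\|(\hat H-H)\Delta\|_{H^{-1}}^2\le\tfrac19\|\Delta\|_H^2,\qquad \mathbb E\|\Phi^{*\top}(\hat H-H)\Delta\|_{\mathcal F}^2\le\tilde O(K^2/s^2)\|\Delta\|_H^2. \tag{B.10}$$

*The iteration.* Let $H^\sharp$ now be the solver of accuracy $1/2$ from A.1. Start with $R_0=X'$, and put
$$\Delta_k=H^\sharp R_k,\qquad R_{k+1}=R_k-\hat H_k\Delta_k,$$
where $\hat H_k$ is sampled afresh for $\Delta_k$. (For the expectations below, stop the process if a row-norm estimate fails; this has negligible probability.) Since $\|\Delta_k\|_H\le\frac32\|R_k\|_{H^{-1}}$, the first bound in (B.10) gives
$$\mathbb E\|R_{k+1}\|_{H^{-1}}^2\le\big(\tfrac14+\tfrac14\big)\mathbb E\|R_k\|_{H^{-1}}^2.$$
Also $\|R_0\|_{H^{-1}}^2\le2\|Z\|_D^2$.

After $j$ steps, $X'=\sum_{k<j}\hat H_k\Delta_k+R_j$. Multiplying by $\Phi^{*\top}$ gives
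$$I_T^\top Z-I_T^\top\sum_{k<j}\Delta_k=\sum_{k<j}\Phi^{*\top}(\hat H_k-H)\Delta_k+\Phi^{*\top}R_j.$$
The summands on the right are martingale differences. By (B.10), the second moment of their sum is $\tilde O(K^2/s^2)\|Z\|_D^2$. The last term has second moment at most $2^{1-j}K(1+\lambda)\|Z\|_D^2$. So $I_T^\top\sum_{k<j}\Delta_k$ has the required accuracy for some $s=\tilde O(K\sqrt m/\delta)$ and $j=\tilde O(1)$.

*Running time.* For each patch, precompute an orthonormal basis of $B_i\mathcal U_i$ and its product with $B_i^\top$. This takes $\tilde O(m)$ time in total. A product with $\hat H_k$ then costs $\tilde O(n+s)$ per column.

We store $R_k$ and $\Delta_k$ without their common right factor $M$. That factor is applied only to the $O(\log m)$ sketch vectors in each step and to the $K$ output rows. The total time is $\tilde O(m+(n+s)d+Kd^2)$, which proves (b). ∎

### B.6 Proof of Lemma 5.2

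By A.4, Step 1 takes time $\tilde O(n+\mathrm{nnz}(X)+d^3)$. We show that each round of Step 2 starts with the singular values of $FM$ in $[1/6,2]$ and ends with them in $[1/2,2]$.

The first round starts in this range because $I\preceq I+\lambda'\hat L\preceq3I$ for $\lambda'\le1$. Later rounds do so because
$$\tfrac14(I+\lambda'\hat L)^{-2}\preceq(I+2\lambda'\hat L)^{-2}\preceq(I+\lambda'\hat L)^{-2}.$$

Within a round, take $\mathcal P$ from (A.1) with $\theta=1/(2m)$. Estimate the squared row norms of $\mathcal PXM$ by A.4, in time $\tilde O(m+\mathrm{nnz}(X)+d^2)$. Let $p$ be the average of the resulting distribution and the degree distribution. Each row of $\mathcal PXM$ is within $1/m$ of the corresponding row of $FM$, so (5.1) holds.

Sample rows as in A.4, with $K_0\ge d$. With high probability $K=O(d\log m)$ nodes are selected. Call the row oracle with $\delta=(1+nd/m)^{-1/2}/240$, and let $\hat A$ have rows $\hat F_u/\sqrt{q_u}$.

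We have $D_u/q_u\le n+4m/d$ and $\|FM\|_{\mathcal F}^2\le4d$. So the squared Frobenius distance from $\hat A$ to the exact sampled matrix is at most
$$(n+4m/d)\cdot4d\delta^2/m\le1/3600.$$
Since $\|FMw\|\ge\|w\|/6$, it follows that $\|\hat Aw\|=(1\pm0.2)\|FMw\|$ for all $w$. The updated $M$ therefore has the required property. A final row-norm estimate gives $p$ for the last $M$.

There are $\tilde O(1)$ rounds. Since $1/\delta=O(\sqrt d)$, oracle (a) costs $\tilde O(m+\mathrm{nnz}(X)+d^{92})$. Oracle (b) costs
$$\tilde O\big(m+nd+d^2\sqrt{m+nd}+d^3\big)=\tilde O(m+nd+d^4).$$
We use the cheaper one. ∎

### B.7 Proof of Theorem 5.1

Compute $\hat Y=(I+\lambda\hat L)Y$, so that $\mathcal L(W)=\frac12\|(I+\lambda\hat L)^{-1}(XW-\hat Y)\|_{\mathcal F}^2$.

With high probability, a single sparse embedding from A.4 works for each of the $c$ spaces spanned by $X$ and one column of $\hat Y$. Solving the sketched problems gives $W_0$ that minimizes $\|XW-\hat Y\|_{\mathcal F}$ up to a constant factor. This takes time $\tilde O(\mathrm{nnz}(X)+mc+d^2c+d^3)$, and $\mathcal L(W_0)\le O((1+\lambda)^2)\mathcal L^*$.

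Take $\mathcal P$ from (A.1) with $\theta=\epsilon/20$. The function $\mathcal L^\circ(W)=\frac12\|\mathcal P(XW-\hat Y)\|_{\mathcal F}^2$ is within a factor $(1\pm\theta)^2$ of $\mathcal L$ everywhere. By Lemma 5.2, its Hessian in the variable $W'=M^{-1}W$ has eigenvalues $\Theta(1)$.

Starting from $W_0$, gradient descent reaches $(1+\epsilon/4)\min\mathcal L^\circ$ in $O(\log((1+\lambda)/\epsilon))$ steps. The resulting point satisfies $\mathcal L\le(1+\epsilon)\mathcal L^*$. Each step costs $\tilde O((m+\mathrm{nnz}(X)+d^2)\,c\log\frac1\epsilon)$. Adding the cost of Lemma 5.2 proves the theorem. ∎

### B.8 Proof of Theorem 5.2 and Corollary 5.1

Apply Lemma 5.2 and write $F$ for $FM$. In this subsection, matrix norms are Frobenius norms. The objective is now $4$-smooth and $(\sigma/4)$-strongly convex, and $\|F_u\|^2\le bp_u$ for some $b=O(d)$ with $b\ge4$.

Let $W^*$ be the minimizer and let $R_0=\sqrt{\mathcal L(0)}$. Since the losses are nonnegative, $\|W^*\|\le\sqrt{8/\sigma}\,R_0$ and $\sum_u\|\nabla\ell_u(0)\|^2\le2R_0^2$.

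**An exact epoch.** Fix a starting point $W$. Put $z_u=W^\top F_u$, $g=\nabla\mathcal L(W)$ and
$$h_u(\Delta)=p_u^{-1}F_u\big[\nabla\ell_u(z_u+\Delta^\top F_u)-\nabla\ell_u(z_u)\big]^\top.$$
The map $h_u$ is the $b$-Lipschitz gradient of a convex function, and $h_u(0)=0$.

Let $\alpha=\sigma/(512b^2)$ and $K=\lceil12/(\alpha\sigma)\rceil$. Draw $u_0,\dots,u_{K-1}$ independently from $p$, and iterate
$$\Delta_0=0,\qquad \Delta_{t+1}=\Delta_t-\alpha\big(g+h_{u_t}(\Delta_t)\big).$$
Write $r_t=\|W+\Delta_t-W^*\|$. The step direction has conditional mean $\nabla\mathcal L(W+\Delta_t)$ and norm at most $b(r_t+2r_0)$. Therefore
$$\mathbb Er_{t+1}^2\le\Big(1-\frac{\alpha\sigma}2\Big)\mathbb Er_t^2+\alpha^2b^2\big(2\mathbb Er_t^2+8r_0^2\big)\le\Big(1-\frac{\alpha\sigma}4\Big)\mathbb Er_t^2+\frac{\alpha\sigma}{64}r_0^2.$$
It follows that $\mathbb Er_K^2\le(e^{-3}+1/16)r_0^2$, and so $\mathbb Er_K\le0.4r_0$.

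Each step map is nonexpansive and sends $0$ to $-\alpha g$. Hence $\|\Delta_t\|\le4K\alpha r_0$ for every $t\le K$.

**The implemented epoch.** Compute approximations $\hat z$ and $\hat g$ using (A.1). Their errors are $O(\theta)(R_0+\|W\|)$. Call the row oracle once on the set of sampled nodes, with $\delta\le1/(4\sqrt d)$. By (5.1),
$$\|\hat F_u-F_u\|\le4\delta\sqrt{d\,p_u}.$$
Run the same iteration with $\hat z$, $\hat g$ and $\hat F_u$, giving maps $\hat h_u$ and iterates $\hat\Delta_t$.

The oracle errors may depend on all the samples, so we compare the two runs deterministically. The new step maps are also nonexpansive, since $\|\hat F_u\|^2\le4bp_u$. Using $p_u\ge1/(4m)$,
$$\|\hat h_u(\Delta)-h_u(\Delta)\|\le12\delta\sqrt{bd}\,\|\Delta\|+O(\theta\sqrt{bm})\|W\|.$$
Evaluate this at the exact iterates and sum over the steps. Since $K\alpha\le13/\sigma$,
$$\|\hat\Delta_K-\Delta_K\|\le O(\delta d/\sigma^2)\,r_0+O(\theta\sqrt{dm}/\sigma)(R_0+\|W\|).$$
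We also have $\|W\|\le r_0+\sqrt{8/\sigma}\,R_0$.

Given $\epsilon'\in(0,1)$, choose $\delta=\Theta(\sigma^2/d)$ and $\theta=\epsilon'/\mathrm{poly}(m/\sigma)$ so that the deviation is at most $r_0/10+\epsilon'R_0$. Then an epoch, which ends at $W+\hat\Delta_K$, reduces the expected distance to $W^*$ from $r_0$ to at most $r_0/2+\epsilon'R_0$. Here the distance is counted as zero once any subroutine fails; by amplification, that event has probability at most $m^{-C}$ over all epochs.

Start at $W=0$, take $\epsilon'=\sqrt\epsilon\,m^{-C}/10$, and run $O(\log(m/(\sigma\epsilon)))$ epochs. By Markov's inequality, the final distance is at most $\sqrt{\epsilon/2}\,R_0$ with high probability. Smoothness then gives $\mathcal L(\hat W)-\mathcal L^*\le\epsilon\mathcal L(0)$.

Both $K$ and $1/\delta$ are polynomial in $d/\sigma$. By Theorem 5.5(a), an epoch costs $\tilde O\big((m+\mathrm{nnz}(X)+(d/\sigma)^{O(1)})\,c\log\frac1\epsilon\big)$. This proves Theorem 5.2.

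**Cross entropy.** Let $\mathrm{CE}_u$ be the cross entropy at node $u$, or zero if $u$ is unlabelled. It is nonnegative, convex and $1$-smooth, and $\mathrm{CE}_u(0)\le\ln c$. Apply Theorem 5.2 to
$$\ell_u(z)=\tfrac12\mathrm{CE}_u(z)+\frac{\epsilon}{4a^2}\|z\|^2,$$
with $\sigma=\epsilon/(2a^2)$ and accuracy $\epsilon/(2+2\ln c)$. For every $W$ with $\frac1n\|FW\|^2\le a^2$,
$$\mathrm{CE}(\hat W)\le\tfrac2n\mathcal L(\hat W)\le\tfrac2n\mathcal L(W)+\tfrac\epsilon2\le\mathrm{CE}(W)+\epsilon.$$
This proves Corollary 5.1. ∎
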